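# Sharp minimax rates for sparse canonical correlation analysis under coordinatewise tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse canonical correlation analysis (CCA) is often applied to heavy-tailed or discrete data, but its optimality theory mostly concerns Gaussian vectors. Mai and Zhang (2019) showed that a local minimizer of a penalized least squares criterion has squared-sine error of order $\tau^2\sqrt{\log(p+q)/n}$. Here $p,q$ are the dimensions and $\tau$ bounds the $\ell_1$ norms of the canonical directions. This exceeds the Gaussian minimax rate by a factor $\tau$. We determine how much of that factor can be removed when tail conditions are placed only on individual variables. We study the leading pair under a fixed gap between the first two canonical correlations. Our lower bounds take $p=q\ge n^2$ and $2\le\tau\le\sqrt n$.

With bounded fourth moments nothing can be removed, even if both covariance matrices are known identities. With $m\ge4$ moments, $\tau^2$ becomes $\tau^{m/(m-2)}$. Light tails do not restore the Gaussian theory when the number of nonzero canonical correlations is unrestricted. For $s$-sparse directions and covariance eigenvalues bounded below, the optimal sample size for a small fixed error has order $s\log^2 s\log p$ with sub-Gaussian variables and $s\log s\log p$ with bounded variables. The Gaussian order is $s\log p$. The lower bound for bounded variables holds for binary data.

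**KEYWORDS**

binary data, canonical correlation analysis, heavy tails, minimax lower bound, penalized least squares, sparsity

## 1 | INTRODUCTION

Many studies record two large sets of variables on the same subjects and ask how the sets are related. Gene expression may be paired with copy number measurements (Witten et al., 2009), or genotypes with brain images. Such variables are often skewed, heavy-tailed or discrete. An analyst can inspect them one at a time, but cannot check the tails of all their linear combinations.

CCA describes the relation between centered random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ through such combinations. The leading pair $(\alpha^*,\beta^*)$ maximizes $\alpha^{\rm T}\Sigma_{YX}\beta$ subject to $\alpha^{\rm T}\Sigma_{YY}\alpha=\beta^{\rm T}\Sigma_{XX}\beta=1$. We write $\rho_1\ge\rho_2\ge\cdots$ for the canonical correlations.

The Gaussian case is well understood. Building on Chen et al. (2013), Gao et al. (2015) found the minimax rates under bounded eigenvalues and a sufficiently large gap. In high dimensions, directions with $\ell_1$ norms at most $\tau$ can be estimated with squared error $\tau\sqrt{\log(p+q)/n}$, and $s$-sparse directions require about $s\log(p+q)$ observations. Gao et al. (2017) gave a polynomial-time method that uses about $s^2\log(p+q)$ observations, with planted clique evidence that the square is a computational necessity. Extensions to copula and elliptical models (Yoon et al., 2020; Feng, 2026) keep strong assumptions on the joint distribution.

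Mai and Zhang (2019) formulated sparse CCA as penalized least squares. Their Theorem 1 gives a local minimizer with squared-sine error of order

$$\tau^2\sqrt{\log(p+q)/n}.\tag{1}$$

Their probability bound has the form of a union bound over the entries of the sample covariance matrix. Entrywise bounds need assumptions only on individual variables. It is therefore natural to ask whether the extra factor $\tau$ in (1) is the true cost of such assumptions. Mai and Zhang also left the analysis of discrete and binary data open.

We settle the rates for both questions; see Table 1. First, (1) is exactly the minimax rate when each variable has a bounded fourth moment. The requirement of $s^2\log p$ observations then binds every estimator, whatever its running time. Second, the criterion of Mai and Zhang, applied to truncated data, has a minimax optimal local minimizer for every moment order $m>2$. Third, binary data can be strictly harder than Gaussian data with the same covariance matrix. Our comparison with Mai and Zhang concerns the rate (1). We do not claim that it is optimal under the technical conditions in their supporting information.

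**TABLE 1** Orders for the leading pair with a fixed gap, when $p=q\ge n^2$. The middle column applies once $n$ exceeds a constant multiple of the last column at $s=\tau^2$. The last column assumes covariance eigenvalues bounded below.

| Assumption | Minimax loss | Sample size for $s$-sparse directions |
|---|---|---|
| Jointly Gaussian (Gao et al., 2015) | $\tau\sqrt{\log p/n}$ | $s\log p$ |
| Each variable bounded | $\tau\sqrt{\log p/n}$ | $s\log s\log p$ |
| Each variable sub-Gaussian | $\tau\sqrt{\log\tau\log p/n}$ | $s\log^2s\log p$ |
| Each variable has $m\ge4$ moments | $\tau^{m/(m-2)}\sqrt{\log p/n}$ | $s^{m/(m-2)}\log p$ |
| Each variable has $2<m<4$ moments | $\tau^2(\log p/n)^{1-2/m}$ | $s^{m/(m-2)}\log p$ |

Several ideas come from neighboring fields. A similar contrast between $\tau^2$ and $\tau$ appears in regression (Greenshtein and Ritov, 2004). Truncation is a standard remedy for heavy tails (Fan et al., 2021), and rare events are a standard source of lower bounds (Devroye et al., 2016). Our concentration arguments build on Rudelson and Vershynin (2008) and Haviv and Regev (2017). Błasiok et al. (2019) counted binary subspaces to show that subsampled Hadamard matrices need order $s\log s\log(p/s)$ rows for restricted isometry. We borrow that count. The added step is to select the variables so that each subspace yields a leading pair separated by a gap, which turns the count into a bound for all CCA estimators.

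Section 2 describes the estimators and Section 3 states the results. Section 4 constructs the hard distributions, and Section 5 discusses limitations. All proofs are in the supporting information.

## 2 | METHOD

### 2.1 | Formulation

We observe $n$ independent copies of a mean-zero vector $Z=(Y^{\rm T},X^{\rm T})^{\rm T}\in\mathbb R^d$, where $d=p+q$. Its covariance matrix is $\Sigma$. The blocks $\Sigma_{XX}$ and $\Sigma_{YY}$ are nonsingular, but no bounds on their eigenvalues are imposed. Fix $0<\Delta\le1/4$ and $\kappa\ge6$. For some $\tau\ge2$, we assume

$$\rho_1-\rho_2\ge\Delta,\qquad \|\alpha^*\|_1\le\tau,\qquad\|\beta^*\|_1\le\tau.\tag{2}$$

Later canonical pairs are unrestricted. We also assume that one of the following holds for every coordinate $Z_j$.

- **(T1)** $E|Z_j|^m\le\kappa^m$, for a fixed $m>2$.
- **(T2)** $E\exp(Z_j^2/\kappa^2)\le2$.
- **(T3)** $|Z_j|\le\kappa$.

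Throughout, $c$ and $C$ are positive constants that depend only on $\Delta,\kappa,m$. Put

$$\delta=\frac{\log(2d)}{n},\qquad \ell=\log(e\tau),\qquad\epsilon=\tau M\sqrt\delta .$$

The factor $M$, a truncation level $R$ and a rate $r_n$ depend on the tail condition:

| Condition | $M$ | $R$ | $r_n$ |
|---|---|---|---|
| (T1), $m\ge4$ | $\tau^{2/(m-2)}$ | $\delta^{-1/m}$ | $\epsilon$ |
| (T1), $m<4$ | $\tau^{2/(m-2)}$ | $\delta^{-1/m}$ | $\epsilon^{2(m-2)/m}=\tau^2\delta^{1-2/m}$ |
| (T2) | $\sqrt\ell$ | $\kappa\sqrt{2\log(1/\delta)}$ | $\epsilon+\epsilon^2\ell$ |
| (T3) | $1$ | $\kappa$ | $\epsilon+\epsilon^2\ell$ |

For $u=(\alpha,\beta)$, the loss is

$$L(u)=\{1-{\rm cor}^2(\alpha^{\rm T}Y,\alpha^{*{\rm T}}Y)\}+\{1-{\rm cor}^2(\beta^{\rm T}X,\beta^{*{\rm T}}X)\}.$$

Correlations are computed on a new observation and are set to zero for a zero vector. When $\Sigma_{XX}$ and $\Sigma_{YY}$ have bounded condition numbers, $L$ is equivalent to the sum of the squared sines considered by Mai and Zhang.

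Let $\tilde Z$ be $Z$ with each coordinate clipped to $[-R,R]$, and let $\hat\Sigma=n^{-1}\sum_i\tilde Z_i\tilde Z_i^{\rm T}$. Our main estimator $\hat u$ solves

$$
\begin{aligned}
\min_{u=(\alpha,\beta)}\ &\frac1{2n}\sum_{i=1}^n(\tilde Y_i^{\rm T}\alpha-\tilde X_i^{\rm T}\beta)^2+\lambda\|u\|_1\\
\text{s.t. }&\alpha^{\rm T}\hat\Sigma_{YY}\alpha=\beta^{\rm T}\hat\Sigma_{XX}\beta=1,\qquad\|u\|_1\le3\tau.
\end{aligned}\tag{3}
$$

Apart from the clipping and the last constraint, this is the criterion of Mai and Zhang for the first pair. The last constraint turns out to be inactive, so its role is to select a local minimizer.

Write $B={\rm diag}(\Sigma_{YY},\Sigma_{XX})$, $A=\Sigma-B$ and $H=\rho_1B-A$. Define $\hat B$, $\hat A$ and $\hat H=\rho_1\hat B-\hat A$ from $\hat\Sigma$ in the same way. Let $\|u\|_B^2=u^{\rm T}Bu$ and $u^*=(\alpha^*,\beta^*)$.

**Lemma 1.** *Assume (2). Write $u\ne0$ as $tu^*+v$ with $v^{\rm T}Bu^*=0$. Then*

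$$u^{\rm T}Hu\ge\Delta\|v\|_B^2,\qquad L(u)\le\frac{16\,u^{\rm T}Hu}{\Delta\|u\|_B^2}.$$

For $m\le4$, entrywise control of $\hat\Sigma-\Sigma$ is enough. For lighter tails we need the following two lemmas.

**Lemma 2.** *Under (T1) with $m>4$, if $\epsilon\le c$, then*

$$E\sup\{|u^{\rm T}(\hat\Sigma-\Sigma)u|:\ \|u\|_1\le6\tau,\ u^{\rm T}\Sigma u\le1\}\le C\epsilon.$$

**Lemma 3.** *Let $z_1,\dots,z_n$ be independent copies of $z\in[-1,1]^d$. Put $S=Ezz^{\rm T}$ and $\hat S=n^{-1}\sum_iz_iz_i^{\rm T}$. If $\delta\le1/2$ and $0<\eta\le1$, then*

$$E\sup_{\|u\|_1\le1}\{|u^{\rm T}(\hat S-S)u|-\eta\,u^{\rm T}(\hat S+S)u\}\le C\eta^{-3}\delta\log(1/\delta).$$

Lemma 3 combines the level sets of Haviv and Regev (2017) with the covering by multiplicative updates of Zhang (2002). One sequence of updates serves all levels. At fixed distortion, the lemma gives restricted isometry for bounded orthonormal systems with $O(s\log s\log d)$ rows, compared with $O(s\log^2s\log d)$ in Haviv and Regev. We use it as a tool and claim no priority for that consequence.

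### 2.2 | Algorithm for refinement

Under (T2) or (T3), a second stage removes the term $\epsilon^2\ell$ from $r_n$. It uses multiplicative weights in the style of Cesa-Bianchi et al. (2007), with a quadratic factor from Catoni (2012). Let $C_1$ be a large constant, let $e_j$ be the coordinate vectors, and put

$$\phi(x)=1-x+x^2/2,\quad \mathcal V=\{\pm3\tau e_j:j\le d\},\quad\mu=\frac{\sqrt\delta}{\tau M},\quad\nu=C_1\epsilon.$$

**Algorithm 1.** Split the sample into three batches of size $\lfloor n/3\rfloor$.

1. Solve (3) on the first batch, and call the solution $u_0$.
2. For each $r\in\{0,\epsilon,2\epsilon,\dots\}\cap[0,2]$, define $Q_r(u)=u^{\rm T}(rB-A)u+\nu\|u-u_0\|_B^2$. Start with equal weights on $\mathcal V$. For each observation $Z_i$ in the second batch:
   - (a) Let $u_i$ be the weighted mean of $\mathcal V$. Let $g_i$ be $\nabla Q_r(u_i)$ computed with $Z_iZ_i^{\rm T}$ in place of $\Sigma$.
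   - (b) Multiply the weight of each $v\in\mathcal V$ by $\phi(\mu g_i^{\rm T}v)$.

   The average $\bar u_r$ of the $u_i$ is a candidate.
3. On the third batch, estimate $u^{\rm T}\Sigma u$ and $u^{\rm T}Bu$ for each candidate $u$ by the median of $\lceil C_1\log(2d)\rceil$ group means.
4. Among candidates whose second estimate lies in $[1/2,5]$, output one that maximizes the ratio of the first estimate to the second.

### 2.3 | A convex alternative

Problem (3) is nonconvex. For $m\le4$ it can be replaced by a semidefinite program of the type used by d'Aspremont et al. (2007):

$$\max_{W\succeq0}\ {\rm tr}(\hat AW)\quad\text{s.t. }{\rm tr}(\hat BW)=1,\quad\sum_{j,l}|W_{jl}|\le4\tau^2.\tag{4}$$

Given a solution $\hat W$, the estimator is one draw from $N(0,\hat W)$.

## 3 | THEORIES

We begin with the upper bounds.

**Theorem 1.** *Assume (2) and one of (T1)–(T3). Let $\lambda=C_0r_n/\tau$ for a suitably large constant $C_0$, and suppose $r_n\le c$.*

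1. *With probability at least $0.99$, problem (3) is feasible and every solution satisfies $L(\hat u)\le Cr_n$ and $\|\hat u\|_1<3\tau$. In particular, $\hat u$ is a local minimizer of (3) without its last constraint.*
2. *Under (T2) or (T3), if $d\ge n$, the output of Algorithm 1 has loss at most $C\epsilon$ with probability at least $0.9$.*
3. *Under (T1) with $m\le4$, the polynomial-time estimator based on (4) has loss at most $Cr_n$ with probability at least $0.9$.*

Define the minimax loss $\mathcal R$ as the infimum of all $t$ for which some estimator, possibly randomized, has $P(L\le t)\ge0.9$ under every distribution satisfying (2) and the chosen tail condition.

**Theorem 2.** *Let $p=q\ge n^2$, $2\le\tau\le\sqrt n$ and $n\ge C$.*

1. *Under (T1), $\mathcal R\asymp\min(1,r_n)$.*
2. *Under (T2) or (T3), $\mathcal R\asymp\epsilon$ if $\epsilon^2\ell\le c$.*
3. *Under (T2) or (T3), $\mathcal R\asymp1$ if $\epsilon^2\ell\ge C$.*

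*All three lower bounds hold with $\Sigma_{XX}=\Sigma_{YY}=I$. The first two also hold with $\rho_2=0$.*

At $m=4$, the rate $r_n$ is (1), and $\lambda$ has the order prescribed in Theorem 1 of Mai and Zhang. Parts 2 and 3 exhibit a jump for light tails. For large $\tau$, multiplying the sample size by a constant takes the minimax loss from order one to order $1/\sqrt{\log\tau}$.

The source of this jump is an example with binary data.

**Theorem 3.** *Let $s\ge16$ be a power of two, $p=q\ge s^2$ and $0<\rho\le1$. There is a finite family of mean-zero distributions on $\{-1,1\}^{p+q}$ with $\Sigma_{XX}=\Sigma_{YY}=I$, $\rho_1=\rho$ and $\rho_2=\rho/2$, whose leading directions have $s$ equal nonzero entries, and which has the following property. If*

$$n\le\frac{s\log s\log p}{18\rho^2},$$

*then every estimator has $L\ge1/4$ with probability at least $1/2$ under some member of the family.*

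For Gaussian data with the same covariance matrix, order $s\log p/\rho^2$ observations suffice for any fixed accuracy. Indeed, the usual bound on sparse operator norms applies to the maximizer of the sample cross-covariance over $s$-sparse unit vectors.

We finally express the results in terms of sparsity. Let $N(s)$ equal $s^{m/(m-2)}$, $s\log^2s$ or $s\log s$ under (T1), (T2) or (T3), respectively.

**Corollary 1.** *Let $p=q\ge n^2$, $12\le s\le n$ and $n\ge C$. Consider distributions that satisfy the chosen tail condition and have $\rho_1-\rho_2\ge\Delta$, $B\succeq I/2$ and $s$-sparse leading directions.*

1. *If $n/\{N(s)\log p\}\to\infty$, then (3) with $\tau=\sqrt{2s}$ has loss $o(1)$ with probability at least $0.99$.*
2. *If $n\le cN(s)\log p$, then every estimator has loss at least $c$ with probability at least $1/2$ under one of these distributions.*

## 4 | EXAMPLES

In each model, unused coordinates are filled with independent random signs.

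### 4.1 | A rare common shock

A canonical variate can have much heavier tails than the variables that form it. Let $V$ have mean zero and variance one, and let $b$ be a positive integer. Define

$$\mathsf S_b(V)=Va_b+(I_b-a_ba_b^{\rm T})\xi,\qquad a_b=b^{-1/2}\mathbf 1_b,$$

where $\xi$ is a fresh vector of independent random signs at each use. This vector has identity covariance and satisfies $a_b^{\rm T}\mathsf S_b(V)=V$. Its coordinates are at most $2+|V|/\sqrt b$ in absolute value.

**Model 1.** Fix $\pi\in(0,1]$, $w\in(0,1/16]$ and a positive integer $k$. Put $b=\lfloor\tau^2/(8w)\rfloor$, $b'=\lfloor\tau^2\rfloor$ and $J=\lfloor(p-1)/b\rfloor$. The parameter is a set $T\subset\{1,\dots,J\}$ of size $k$. Generate independently:

- $\zeta\sim{\rm Bernoulli}(\pi)$;
- symmetric signs $G,G'$ with $EGG'=1/2$;
- $X'$ uniform on $\{-1,1\}^J$, together with a sign $Y'$ satisfying $E(Y'\mid X')=(2k)^{-1}\sum_{j\in T}X_j'$.

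Then set

$$X=\big(G,\ \mathsf S_b(\zeta X_1'/\sqrt\pi),\dots,\mathsf S_b(\zeta X_J'/\sqrt\pi)\big),\qquad Y=\mathsf S_{b'}\big(\sqrt{1-w}\,G'+\sqrt{w/\pi}\,\zeta Y'\big).$$

Only subjects with $\zeta=1$ carry information about $T$. For $m=4$ we take $w=1/16$ and $\pi=\tau^{-4}$. The effective sample size is then $n/\tau^4$, which explains (1).

With this choice, the variables have bounded fourth moments and are bounded by $3+\tau$. By Bernstein's inequality, all entries of the unclipped sample covariance matrix are within $t$ of their means with probability at least $1-2d^2\exp(-cnt^2)$, for every $t\le\tau^{-2}$. Entrywise concentration over this range therefore cannot by itself yield a better rate than (1).

### 4.2 | Binary data

With bounded variables a shock cannot be large. It can instead be hidden among many events that look alike.

**Model 2.** Let $s=2^k$ and $t=\lfloor(\log_2p)/k\rfloor-1\ge1$. Vectors and inner products below are over the field $\mathbb F_2$. Index the variables by

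$$\mathcal I=\{(x,y_1,\dots,y_t)\in(\mathbb F_2^k)^{t+1}:\ \langle x,y_l\rangle=0\text{ for all }l\},$$

so that $|\mathcal I|\le p$. The parameter is a subspace

$$U=\{(x,D_1x,\dots,D_tx):x\in\mathbb F_2^k\},$$

where $D_1,\dots,D_t$ are symmetric matrices with zero diagonal.

Draw $z$ uniformly from $(\mathbb F_2^k)^{t+1}$, and draw a sign $\chi$ with $E(\chi\mid z)=\rho\,1\{z\perp U\}$. Let $G$ be an independent symmetric sign. Set

$$X_j=G(-1)^{\langle j,z\rangle},\qquad Y_j=\chi X_j,\qquad j\in\mathcal I.$$

The restriction to $\mathcal I$ creates the gap between $\rho_1$ and $\rho_2$. The set $\mathcal I$ contains all of $U$, but at most half of any other coset of $U$.

**Model 3.** For $\tau\ge16$, let $b=\lfloor\tau\rfloor$, $\pi=1/(b\ell)$ and $\zeta\sim{\rm Bernoulli}(\pi)$. Independently draw $(X',Y')$ from Model 2 with dimension $\lfloor p/b\rfloor$, $\rho=1/2$ and $s\in(\tau/2,\tau]$. Replace each coordinate $V$ of $X'$ and $Y'$ by the block $\mathsf S_b(\zeta V/\sqrt\pi)$.

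Model 3 combines the two mechanisms. Each contributes one logarithm under (T2).

## 5 | DISCUSSION

The rate of Mai and Zhang cannot be improved under coordinatewise fourth moments. More moments improve the power of $\tau$. Even bounded variables, however, require more observations than Gaussian ones.

Our results have several limits. They concern the leading pair, a fixed gap and a fixed confidence level, and the estimators use $\tau$ and the tail parameters. We attain the optimal rate in polynomial time only for $m\le4$. For lighter tails, the hardness result of Gao et al. (2017) suggests that this is impossible in general.

Finally, Models 2 and 3 have many nonzero canonical correlations, although all the corresponding directions can be chosen sparse. We do not know whether part 3 of Theorem 2 remains true when $\Sigma_{YX}$ has bounded rank.

## REFERENCES

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. In *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*.

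Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1148–1185.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.

Chen, M., Gao, C., Ren, Z., and Zhou, H. H. (2013). Sparse CCA via precision adjusted iterative thresholding. arXiv:1311.6186.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I., and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49, 434–448.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics* 44, 2695–2725.

Fan, J., Wang, W., and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *The Annals of Statistics* 49, 1239–1266.

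Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Gao, C., Ma, Z., Ren, Z., and Zhou, H. H. (2015). Minimax estimation in sparse canonical correlation analysis. *The Annals of Statistics* 43, 2168–2197.

Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *The Annals of Statistics* 45, 2074–2101.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10, 971–988.

Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, 163–179.

Mai, Q. and Zhang, X. (2019). An iterative penalized least squares approach to sparse canonical correlation analysis. *Biometrics* 75, 734–744.

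Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61, 1025–1045.

Witten, D. M., Tibshirani, R., and Hastie, T. (2009). A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics* 10, 515–534.

Yoon, G., Carroll, R. J., and Gaynanova, I. (2020). Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika* 107, 609–625.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2, 527–550.

## SUPPORTING INFORMATION

### Appendix A | Proofs of the lemmas

We first record three bounds. Let $\tilde\Sigma=E\tilde Z\tilde Z^{\rm T}$. Under each tail condition, the largest entry of the clipping bias satisfies

$$\|\tilde\Sigma-\Sigma\|_{\max}\le2\max_jE(Z_j^2;|Z_j|>R)\le CR^2\delta.\tag{A1}$$

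For $m\ge4$ put $\vartheta=2/(m-2)$. On any probability space, Hölder's inequality and interpolation give

$$\|fh\|_{L_2}\le\|h\|_{L_m}\|f\|_{L_{2m/(m-2)}}\le\|h\|_{L_m}\|f\|_{L_2}^{1-\vartheta}\|f\|_{L_m}^{\vartheta}.\tag{A2}$$

Consequently, under (T1) with $m\ge4$, (T2) or (T3),

$$\|Z_j\,u^{\rm T}Z\|_{L_2}\le CM(1+\|u^{\rm T}Z\|_{L_2})\qquad\text{for }\|u\|_1\le3\tau,\tag{A3}$$

and the same holds for $\tilde Z$. Under (T1) this follows from (A2) and $\|u^{\rm T}Z\|_{L_m}\le3\kappa\tau$. Under (T2), use (A2) with exponent $4+\ell$. The coordinate norms are then at most $C\sqrt\ell$, and $(\tau\sqrt\ell)^\vartheta\le C$. Under (T3) the bound is immediate.

**Proof of Lemma 1.** The eigenvalues of $A$ relative to $B$ are the $\pm\rho_k$ and possibly zero, and $Au^*=\rho_1Bu^*$. This gives the first inequality.

For the second, scale $u$ so that $\|u\|_B^2=2t^2+\|v\|_B^2=2$. If $\|v\|_B\le1/2$, each block of $u$ has standard deviation at least $|t|-1/2\ge0.4$, and hence $L(u)\le8\|v\|_B^2$. Otherwise $L(u)\le2\le8\|v\|_B^2$. Now apply the first inequality. ∎

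**Proof of Lemma 2.** Let $\mathcal U$ be the set of vectors in the lemma, and put

$$D=\sup_{u\in\mathcal U}|u^{\rm T}(\hat\Sigma-\tilde\Sigma)u|.$$

By (A1), the bias on $\mathcal U$ is at most $C\epsilon^{2(m-2)/m}\le C\epsilon\le1$. It therefore suffices to prove $ED\le C\epsilon$.

In this proof, $L_2$ and $L_m$ norms refer to the empirical distribution. Let $K$ be the largest $L_m$ norm of a column of the clipped data matrix $\tilde{\mathbf Z}$. Since $\delta|\tilde Z_{ij}|^m\le1$,

$$E\exp\Big(\delta\sum_i|\tilde Z_{ij}|^m\Big)\le\exp(2n\delta\kappa^m).$$

Summing over $j$ and applying Jensen's inequality gives $EK^m\le1+2\kappa^m$.

Put $\mathcal F=\{\tilde{\mathbf Z}u:u\in\mathcal U\}$. By symmetrization with independent standard normal variables $g_i$,

$$ED\le CE\sup_{f\in\mathcal F}\Big|\frac1n\sum_ig_if_i^2\Big|.$$

Condition on the data. Every $f\in\mathcal F$ has $\|f\|_{L_2}\le r:=\sqrt{2+D}$, and is a convex combination of the $2d$ signed columns multiplied by $6\tau$. Average $4^k$ independent draws from this combination. By Khintchine's inequality, the average is within $C\tau K2^{-k}$ of $f$ in expected $L_m$ norm. This is Maurey's argument.

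Thus $\mathcal F$ has an $L_m$ net $\mathcal F_k\subset\mathcal F$ of radius $\theta_k=C\tau K2^{-k}$ and size at most $(2d)^{4^k}$. We may take $\mathcal F_0=\{0\}$. If $f^{(k)}\in\mathcal F_k$ is nearest to $f$, then

$$f^2=\sum_{k\ge0}\{(f-f^{(k)})^2-(f-f^{(k+1)})^2\}=\sum_{k\ge0}a^{(k)}h^{(k)},$$

where $a^{(k)}=f^{(k+1)}-f^{(k)}$ and $h^{(k)}=2f-f^{(k)}-f^{(k+1)}$.

The factor $a^{(k)}$ takes at most $(2d)^{5\cdot4^k}$ values. By (A2), each value $a$ satisfies

$$\|ah\|_{L_2}\le\Gamma_k\|h\|_{L_m}\quad\text{for all }h,\qquad\Gamma_k=2r^{1-\vartheta}\theta_k^{\vartheta}.$$

The factor $h^{(k)}$ lies in the set $\mathcal H_k$ of vectors $h=\tilde{\mathbf Z}u$ with $\|u\|_1\le24\tau$ and $\|h\|_{L_m}\le2\theta_k$.

For fixed $a$, consider $\sup_{h\in\mathcal H_k}|n^{-1}\sum_ig_ia_ih_i|$. The $\ell_1$ constraint bounds its mean by $C\tau K\Gamma_k\sqrt\delta$. The $L_m$ constraint bounds its Lipschitz constant in $g$ by $2\theta_k\Gamma_k/\sqrt n$. By Gaussian concentration, its maximum over $a$ has mean at most

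$$C\Gamma_k\sqrt\delta\,(\tau K+2^k\theta_k)\le C\tau K\Gamma_k\sqrt\delta.$$

The $\Gamma_k$ decay geometrically, so the sum over $k$ is at most

$$C\epsilon K^{1+\vartheta}r^{1-\vartheta}\le C\epsilon(K^2+r^2).$$

Taking expectations gives $ED\le C\epsilon(1+ED)$. Since $D$ is bounded and $\epsilon$ is small, $ED\le C\epsilon$. ∎

**Proof of Lemma 3.** Treat the two signs of $u^{\rm T}(\hat S-S)u$ separately. Replace $S$ by an independent sample and swap corresponding observations at random. It then suffices to prove, for fixed $z_i\in[-1,1]^d$ and independent random signs $\sigma_i$, that

$$E\sup_{\|u\|_1\le1}\sum_i(\sigma_i-\eta)f_i^2\le C\eta^{-3}\log(2d)\log(1/\delta),\qquad f_i=z_i^{\rm T}u.\tag{A4}$$

*Step 1: encoding $f$.* Write $u$ as the mean of a probability vector $w^*$ on $\{\pm e_j\}$. For any such probability vector $w$, let $w[i]=\sum_vw(v)z_i^{\rm T}v$. Put $\theta_k=2^{-k}\eta/12$.

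Start from the uniform $w$. Make passes $k=1,2,\dots$ through $i=1,\dots,n$, never resetting $w$. At point $i$ in pass $k$, as long as $|f_i-w[i]|>\theta_k$, multiply $w(v)$ by $\exp(\pm\theta_kz_i^{\rm T}v)$ and renormalize. The sign is that of $f_i-w[i]$.

By Hoeffding's lemma, each update lowers the Kullback–Leibler divergence ${\rm KL}(w^*\|w)$ by at least

$$\theta_k|f_i-w[i]|-\theta_k^2/2\ge\theta_k^2/2.$$

This divergence is nonnegative and is initially at most $\log(2d)$, so each visit ends. An update moves $w[i]$ by at most $\theta_k$, so all updates during one visit have the same sign.

Let $c_{ki}\in\mathbb Z$ be the signed number of these updates, and let $g_{ki}$ be $w[i]$ at the end of the visit. Then $c_1,\dots,c_k\in\mathbb Z^n$ determine $g_1,\dots,g_k$, and

$$|g_{ki}-f_i|\le\theta_k,\qquad\sum_k\theta_k^2\|c_k\|_1\le2\log(2d).\tag{A5}$$

*Step 2: splitting into levels.* Assign $i$ to the first $k$ with $|g_{ki}|\ge2^{-k}$. If there is no such $k$, then $f_i=0$. Put $h_{ki}=g_{ki}^2$ if $i$ is assigned to $k$, and $h_{ki}=0$ otherwise. The vector $h_k$ is determined by $c_1,\dots,c_k$.

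Suppose $i$ is assigned to $k$. If $k\ge2$, then $|g_{ki}|\le2^{1-k}+\theta_{k-1}+\theta_k$, while $|g_{1i}|\le1$. Thus $h_{ki}\le9\cdot4^{-k}$. Also $|f_i^2-h_{ki}|\le\eta h_{ki}/4$. Therefore

$$\sum_i(\sigma_i-\eta)f_i^2\le\sum_k\sum_i(\sigma_i-\eta/2)h_{ki}.\tag{A6}$$

*Step 3: a weighted union bound.* Let $t_k=\eta4^k/9$. For a fixed code $(c_1,\dots,c_k)$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$E\exp\Big\{t_k\sum_i(\sigma_i-\eta/2)h_{ki}\Big\}\le1.$$

Summing over all codes that arise from some $u$, define

$$\Xi_k=\log\sum_{c_1,\dots,c_k}\delta^{\|c_1\|_1+\dots+\|c_k\|_1}\exp\Big\{t_k\sum_i(\sigma_i-\eta/2)h_{ki}\Big\}.$$

The code of $u=0$ shows that $\Xi_k\ge0$. Moreover,

$$\sum_{c\in\mathbb Z^n}\delta^{\|c\|_1}=\Big(\frac{1+\delta}{1-\delta}\Big)^n\le e^{3n\delta}=(2d)^3,$$

so Jensen's inequality gives $E\Xi_k\le3k\log(2d)$.

For every $u$, the right side of (A6) is at most

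$$\sum_k\frac{\Xi_k}{t_k}+\log(1/\delta)\sum_k\frac1{t_k}\sum_{l\le k}\|c_l\|_1.$$

The first term does not depend on $u$ and has mean at most $C\eta^{-1}\log(2d)$. The double sum is at most $C\eta^{-1}\sum_l4^{-l}\|c_l\|_1$, which is at most $C\eta^{-3}\log(2d)$ by (A5). This proves (A4). ∎

### Appendix B | Proof of Theorem 1

**Part 1.** Put $F=\hat\Sigma-\Sigma$ and $\eta=\Delta/8$. We claim that, with probability at least $0.99$, the following hold with $\omega=Cr_n$:

$$|u^{\rm T}Fu|\le\eta\|u\|_B^2+\omega\qquad\text{whenever }\|u\|_1\le6\tau,\tag{B1}$$

$$\tau\|Fv\|_\infty\le\omega\qquad\text{for }v=(\alpha^*,0)\text{ and }v=(0,\beta^*).\tag{B2}$$

Under (T1), $\tau^2R^2\delta\le r_n$. Under (T2) or (T3), we have $\log(1/\delta)\le3\ell+2\log(1/\epsilon)$, so

$$\tau^2R^2\delta\log(1/\delta)\le C\epsilon^2\ell+C\epsilon^2\log^2(e/\epsilon)\le Cr_n.\tag{B3}$$

Suppose first that (T1) holds with $m\le4$. Then $E\tilde Z_j^4\le\kappa^mR^4\delta$. Bernstein's inequality and (A1) give $\tau^2\|F\|_{\max}\le Cr_n$ with probability at least $0.99$. Both (B1) and (B2) follow.

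In the remaining cases, take $v$ as in (B2). The variable $\tilde Z_j\,v^{\rm T}\tilde Z$ is bounded by $\tau R^2$, and has variance at most $CM^2$ by (A1) and (A3). Bernstein's inequality and (A1) give

$$\|Fv\|_\infty\le C(M\sqrt\delta+\tau R^2\delta)$$

for both vectors, with probability at least $0.995$. This is (B2).

For (B1) under (T1), Lemma 2, Markov's inequality and rescaling give $|u^{\rm T}Fu|\le C\epsilon(1+u^{\rm T}\Sigma u)$ for all $\|u\|_1\le6\tau$. Under (T2) or (T3), apply Lemma 3 to $\tilde Z/R$ with parameter $\eta/8$. Markov's inequality, (A1) and (B3) give, for the same vectors,

$$|u^{\rm T}Fu|\le(\eta/8)\,u^{\rm T}(2\Sigma+F)u+Cr_n.$$

Each bound holds with probability at least $0.995$ and implies (B1), because $\Sigma\preceq2B$. This proves the claim.

Now work on this event, with $\omega\le1/25$. Take any $u$ with $\|u\|_1\le3\tau$ and $\|u\|_B\le2$. Write $u=tu^*+v$ as in Lemma 1, so that $|t|\le\sqrt2$ and $\|v\|_1\le6\tau$. We have $\hat H-H=(1+\rho_1)(\hat B-B)-F$ and

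$$u^{\rm T}(\hat H-H)u=v^{\rm T}(\hat H-H)v+t(u+v)^{\rm T}(\hat H-H)u^*.$$

For the first term, apply (B1) to $v$ and to each of its blocks. For the second, apply (B2). Together with Lemma 1, this gives

$$|u^{\rm T}(\hat H-H)u|\le3\eta\|v\|_B^2+C\omega\le\tfrac12u^{\rm T}Hu+C\omega.\tag{B4}$$

By (B1), every feasible point of (3) has $1.8\le\|u\|_B^2\le2.2$, so (B4) applies to it. Its objective value is

$$1-\rho_1+\tfrac12u^{\rm T}\hat Hu+\lambda\|u\|_1.$$

Rescale the two blocks of $u^*$ to satisfy the equality constraints, and call the result $u'$. By (B2), the two sample second moments being normalized are within $\omega$ of one. Hence $\|u'\|_1\le2.1\tau$ and $u'^{\rm T}Hu'\le C\omega$. In particular, $u'$ is feasible. Comparing $\hat u$ with $u'$ and using (B4),

$$\tfrac14\hat u^{\rm T}H\hat u+\lambda\|\hat u\|_1\le2.1\lambda\tau+C\omega.$$

The constant here does not depend on $C_0$. For large $C_0$ it follows that $\|\hat u\|_1<3\tau$ and $\hat u^{\rm T}H\hat u\le Cr_n$. Lemma 1 completes the proof.

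**Part 2.** Let $\gamma=10^{-4}$. Condition on a first batch for which the event in Part 1 holds. Let $u^\circ$ be the $B$-orthogonal projection of $u_0$ onto the span of $u^*$. Since $r_n\le c$,

$$\|u_0-u^\circ\|_B^2\le\gamma,\qquad\|u^\circ\|_1\le3\tau,\qquad1.8\le\|u_0\|_B^2\le2.2.$$

We may also assume $\nu\le1$. Take a grid value $r\in[\rho_1,\rho_1+\epsilon]$. Then $Q_r$ is convex, and

$$Q_r(u)\ge u^{\rm T}Hu+\nu\|u-u_0\|_B^2,\qquad Q_r(u^\circ)\le2.2\epsilon+\gamma\nu.$$

Given the past, $g_i$ has mean $\nabla Q_r(u_i)$. By (A3), each of its coordinates has conditional second moment at most

$$CM^2(1+\|u_i\|_B^2)\le CM^2\{1+Q_r(u_i)/\nu\}.$$

Let $w_i$ be the normalized weights at step $i$. Let $w^\circ$ be a probability vector on $\mathcal V$ with mean $u^\circ$, and put $x_{iv}=\mu g_i^{\rm T}v$. Since $\phi(x)\phi(-x)\ge1$, we have $\log\phi(x)\ge-x-x^2/2$.

Start with total weight one. Bound the logarithm of the final total weight above by $\log y\le y-1$ at each step. Bound it below by the $w^\circ$-average of the logarithms of the individual final weights. The result is

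$$\mu\sum_ig_i^{\rm T}(u_i-u^\circ)\le\log(2d)+\frac12\sum_i\sum_v\{w_i(v)+w^\circ(v)\}x_{iv}^2.$$

Let $\bar Q$ be the average of $EQ_r(u_i)$. Taking expectations and using convexity,

$$\bar Q-Q_r(u^\circ)\le C_2\epsilon(1+\bar Q/\nu),$$

where $C_2\ge1$ does not depend on $C_1$. Choosing $C_1\ge C_2/\gamma$ gives $\bar Q\le6\gamma\nu$. By convexity and Markov's inequality, $Q_r(\bar u_r)\le\nu/16$ with probability at least $0.99$. On that event,

$$1\le\|\bar u_r\|_B\le2,\qquad\bar u_r^{\rm T}H\bar u_r\le\nu.\tag{B5}$$

For any candidate $u$, Minkowski's inequality and (A3) give

$$\|(u^{\rm T}Z)^2\|_{L_2}\le C\tau M(1+\|u\|_B).$$

The same bound holds for each block of $u$. There are at most $3/\epsilon\le3d$ candidates, since $d\ge n$. Apply Chebyshev's inequality within groups and Hoeffding's inequality across groups. With probability at least $0.99$, all estimates in step 3 then have error at most $C\epsilon(1+\|u\|_B)$.

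The candidate in (B5) is therefore retained in step 4, and every retained ratio has error at most $C\epsilon$. Since

$$\frac{u^{\rm T}\Sigma u}{\|u\|_B^2}=1+\rho_1-\frac{u^{\rm T}Hu}{\|u\|_B^2},$$

the output satisfies $u^{\rm T}Hu/\|u\|_B^2\le C\epsilon$. Apply Lemma 1.

**Part 3.** As in Part 1, $\tau^2\|F\|_{\max}\le\omega=Cr_n$ with probability at least $0.99$. The matrix $u^*u^{*{\rm T}}/(u^{*{\rm T}}\hat Bu^*)$ is then feasible for (4). Optimality of $\hat W$ and the entrywise bound give

$${\rm tr}(H\hat W)\le8\omega,\qquad{\rm tr}(B\hat W)\ge1-4\omega.$$

Write the draw from $N(0,\hat W)$ as $u=tu^*+v$. Conditionally on the data, $E\,u^{\rm T}Hu\le8\omega$. Also, $t$ is centered Gaussian with

$$2Et^2\ge1-4\omega-8\omega/\Delta\ge1/2.$$

Thus $u^{\rm T}Hu\le C\omega$ and $\|u\|_B^2\ge2t^2\ge c$ with probability at least $0.95$. Apply Lemma 1. Solving (4) only to accuracy $r_n$ changes the constants alone. ∎

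### Appendix C | Proofs of the lower bounds

We use Fano's inequality in the following form. Suppose each of $N$ distributions has Kullback–Leibler divergence at most $K$ from a common distribution. Then any rule that identifies the distribution from $n$ observations has worst-case error probability at least

$$1-\frac{nK+\log2}{\log N}.$$

A sign with mean $x$ has divergence at most $x^2$ from a symmetric sign. We also use that the angle between lines, and its sine, are metrics.

**Proof of Theorem 3.** Use Model 2. The sign $G$ centers the variables, and orthogonality of the characters gives $\Sigma_{XX}=\Sigma_{YY}=I$. Since $P(z\perp U)=1/s$,

$$E(Y_jX_{j'})=\rho\,E\big[(-1)^{\langle j+j',z\rangle}1\{z\perp U\}\big]=\frac\rho s\,1\{j+j'\in U\}.$$

Thus $\Sigma_{YX}$ is block diagonal, with one constant block for each coset of $U$. The nonzero singular value of a block is $\rho/s$ times the number of points of $\mathcal I$ in that coset.

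Each coset has the form

$$\{(x,D_1x+v_1,\dots,D_tx+v_t):x\in\mathbb F_2^k\}$$

for a unique $(v_1,\dots,v_t)$. Since $\langle x,D_lx\rangle=0$, its point indexed by $x$ lies in $\mathcal I$ exactly when $\langle x,v_l\rangle=0$ for all $l$. The singular value is therefore $\rho\,2^{-{\rm rank}(v_1,\dots,v_t)}$. Hence

$$\rho_1=\rho,\qquad\rho_2=\rho/2,\qquad\alpha^*=\beta^*=s^{-1/2}\mathbf 1_U.$$

Distinct subspaces of size $s$ share at most $s/2$ points, so their directions are at least $60^\circ$ apart. An estimate with $L<1/4$ is within $30^\circ$ of the truth, and so identifies $U$.

There are $N=2^{tk(k-1)/2}\ge2^6$ choices of $U$. Since $tk\ge(\log_2p)/3$ and $k\ge4$,

$$\log N\ge\frac{k\log p}8\ge\frac{\log s\log p}6.$$

Each distribution has divergence at most $\rho^2/s$ from the one in which $\chi$ is an independent symmetric sign. Under the stated bound on $n$, Fano's inequality gives error probability at least $1-1/3-1/6=1/2$. ∎

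**Proof of Theorem 2.** The upper bounds follow from Theorem 1 and $L\le2$. We prove the lower bounds.

*Parts 1 and 2.* Use Model 1. Both covariance matrices are identities, and

$$\Sigma_{YX}=\tfrac12\,a_{b'}\Big(\sqrt{1-w},\ \frac{\sqrt w}k\,\mathbf 1_T\otimes a_b\Big)^{\rm T}.$$

Thus $\rho_1\ge1/4$ and $\rho_2=0$. The directions satisfy

$$\|\alpha^*\|_1=\sqrt{b'}\le\tau,\qquad\|\beta^*\|_1\le1+\sqrt{2wb}\le\tau.$$

Since $b\ge\tau^2/(16w)$, every coordinate obeys

$$|Z_j|\le3+\zeta h,\qquad h=\frac4\tau\sqrt{w/\pi}.$$

We use two choices of parameters.

1. Take $w=1/16$ and $\pi=(\tau M)^{-2}$, so that $h=M$.
2. Under (T1) with $m<4$ and $r_n\le1$, take $w=r_n/16$ and $\pi=\delta$, so that $h=\delta^{-1/m}$.

Under (T1), both choices have $\pi h^m=1$, and hence $\|Z_j\|_{L_m}\le4$. Under (T3), the first has $|Z_j|\le4$. Under (T2), the first has $h^2=\ell$ and $\pi\le2/(\tau\ell)$, so

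$$E\exp(Z_j^2/36)\le e^{1/2}\{1+\pi(e^{\ell/18}-1)\}\le e^{1/2}\Big\{1+\frac{(e\tau)^{1/18}}{9\tau}\Big\}\le2.\tag{C1}$$

The distributions therefore belong to the required classes.

Take $k=\lceil C_3\sqrt{\pi/\delta}\rceil$ for a large constant $C_3$. Both choices have $bk\le Cn$, so $J/k\ge p^{1/3}$ for large $n$. By the Varshamov–Gilbert bound, there are $N$ sets $T$ of size $k$ with pairwise intersections at most $k/2$ and

$$\log N\ge c_3k\log(2d),$$

where $c_3>0$ is absolute.

For two such sets, the cosine between the directions $\beta^*$ is at most

$$\frac{1-w+w/(2k)}{1-w+w/k}\le1-\frac w{2k}.$$

Their squared sine is thus at least $w/(2k)$, and an estimate with $L<w/(8k)$ identifies $T$.

Compare each distribution with the one in which $Y'$ is independent of $X'$. The data depend on $(X',Y')$ only when $\zeta=1$. The divergence is therefore at most

$$\pi E\Big(\frac1{2k}\sum_{j\in T}X_j'\Big)^2=\frac\pi{4k}.$$

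For large $C_3$ and $n$, Fano's inequality gives $L\ge w/(8k)$ with probability at least $1/2$ for some $T$. This bound is at least $c\min(1,\epsilon)$ for the first choice and $cr_n$ for the second. Parts 1 and 2 follow.

*Part 3.* If $\tau<16$, then $\epsilon^2\ell\ge C$ implies $\epsilon\ge1$, and the preceding bound suffices. Let $\tau\ge16$.

Under (T3), apply Theorem 3 with $\rho=1/2$ and $s\in(\tau^2/2,\tau^2]$. Its dimension condition holds because $p\ge n^2\ge\tau^4$. Its sample size condition follows from $\epsilon^2\ell\ge C$.

Under (T2), use Model 3. The underlying dimension $\lfloor p/b\rfloor$ is at least $\sqrt p\ge s^2$. Both covariance matrices are identities, and the cross-covariance is that of Model 2 tensored with $a_ba_b^{\rm T}$. The canonical correlations and the angles between directions are therefore unchanged. The leading directions have $\ell_1$ norm $\sqrt{sb}\le\tau$.

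Each coordinate is at most $2+\zeta\sqrt\ell$ in absolute value, and $\pi\le2/(\tau\ell)$, so (C1) verifies (T2). The divergence from the reference distribution is at most $\pi/s\le4/(\tau^2\ell)$, while $\log N\ge c\ell\log p$. Fano's inequality gives $L\ge1/4$ with probability at least $1/2$ whenever $n\le c\tau^2\ell^2\log p$. This condition follows from $\epsilon^2\ell\ge C$. ∎

**Proof of Corollary 1.** If $B\succeq I/2$, an $s$-sparse direction of unit variance has $\ell_1$ norm at most $\sqrt{2s}$. With this value of $\tau$, the hypothesis of part 1 gives $r_n\to0$, and Theorem 1 applies.

For part 2, use the constructions above with $\tau^2=s/3$. Under (T1), or when $\tau<16$, a small enough constant $c$ forces $\epsilon\ge C_3$. The first choice in Model 1 then has $k=1$, so its directions have at most $1+2\tau^2\le s$ nonzero entries. In the remaining cases $\epsilon^2\ell\ge C$, and the leading directions in Models 2 and 3 have at most $\tau^2$ nonzero entries. ∎
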